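# Worst-Case Degradation in Semi-Supervised Learning of Homoscedastic Gaussian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much damage unlabeled data can do to a two-class Gaussian Bayesian network classifier with a fixed structure and a common covariance matrix. We study the large-sample limit of maximum likelihood on $d\ge2$ observables, for arbitrary nondegenerate data with finite second moments. Let $\lambda$ be the labeled fraction and $J$ the Fisher ratio of the supervised fit. If the graph on the observables has no v-structure, the semi-supervised error is at most $240(\lambda^{-1}+\dots+\lambda^{-\kappa})/J$, where $\kappa$ is the number of maximal cliques, capped at $d-1$. For large $J$ this bound is attained up to an absolute constant. If the graph has a v-structure, then for every $0<\lambda<1$ and every $J$, unlabeled data can move the error from nearly zero to nearly one.

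## 1. Introduction

Unlabeled data can harm a generative classifier whose model is incorrect. Cozman, Cohen and Cirelo (2003) traced this effect to an asymptotic bias that varies with the fraction $\lambda$ of labeled samples. They also reported that network structure matters: in their experiments, tree-augmented (TAN) classifiers did better than Naive Bayes, and searching over general networks could do better still.

These observations suggest a question. Suppose a network, fitted to labeled data, separates the classes well. *How few labels can it tolerate before that separation stops protecting it, and which property of the graph decides?*

We answer this question for two-class Gaussian networks with a common covariance matrix, in the large-sample limit and in the worst case over data distributions. The family is a clean setting for the question, because every structure yields the same set of decision rules, namely the linear ones. Differences between structures therefore come from estimation alone.

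Let $J$ be the ratio of between-class to within-class variance in the supervised fit. For a fixed graph without v-structures, the worst-case error tends to zero exactly when $J\lambda^\kappa\to\infty$. The exponent $\kappa$ is the number of maximal cliques, capped at $d-1$. It equals 1 for linear discriminant analysis and $d-1$ for both Naive Bayes and TAN, and adding arcs can increase it. For a graph with a v-structure, no value of $J$ gives any protection.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states and proves the main result, Theorem 1. Section 5 draws consequences for the choice of structure.

## 2. Gaussian Network Classifiers

The class is $C\in\{0,1\}$ and the observables are $X=(X_1,\dots,X_d)$, with $d\ge2$. Expectations refer to their true distribution $P$. A *structure* is a directed acyclic graph $D$ on $\{1,\dots,d\}$, with parent sets $\mathrm{pa}(i)$ and families $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. The class is an additional parent of every observable, and is not counted as a node of $D$.

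In the model $p(C,X|\theta)$, the class is Bernoulli. Given its parents, $X_i$ is Gaussian with variance $\sigma_i^2$ and mean $b_iC$ plus an affine function of $X_{\mathrm{pa}(i)}$. This is the common-covariance version of the conditional Gaussian classifiers studied by Pérez et al. (2006). The empty graph gives Naive Bayes, a directed tree gives TAN (Friedman et al., 1997), and a complete graph gives linear discriminant analysis.

We assume only that $P$ is *regular*: each $(C,X_{\mathrm{fa}(i)})$ has a finite, nonsingular covariance matrix. Each sample is labeled independently with probability $\lambda$, and we write $u=1-\lambda$. Cozman et al. (2003, Theorem 1) identify the limiting objective of maximum likelihood as
$$L_\lambda(\theta)=\lambda E[\log p(C,X|\theta)]+uE[\log p(X|\theta)].$$
We work with this objective directly. Let $\theta_\lambda$ be any global maximizer, so that $\theta_1$ is the supervised fit. Let $e(\theta)$ be the classification error of the plug-in rule.

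Put $v=\operatorname{Var}C$. Let $\Delta^2=\sum_i b_i^2/\sigma_i^2$, evaluated at $\theta_1$; this is the squared Mahalanobis distance between the fitted classes. The *Fisher ratio* is $J(P)=v\Delta^2$.

The Fisher ratio controls supervised error for every structure. With equiprobable classes, the fitted log-odds are $\Delta^2(C-\frac12)+\sum_i b_ir_i/\sigma_i^2$, where the regression residuals satisfy $E[r_i^2]=\sigma_i^2$. The sum has $L^2$ norm at most $\sqrt d\,\Delta$, so Chebyshev's inequality gives
$$e(\theta_1)\le d/J(P). \tag{1}$$

We need some standard facts about graphs (Verma & Pearl, 1990; Lauritzen, 1996). A *v-structure* is a pair of nonadjacent nodes with a common child. A structure without one is *decomposable*. The maximal cliques of a decomposable structure can be ordered as $K_1,\dots,K_k$, starting from any of them, with the following property. For $j\ge2$, the *separator* $S_j=K_j\cap(K_1\cup\dots\cup K_{j-1})$ is a proper subset of $K_j$ and of some earlier clique. We set $S_1=\emptyset$, and each connected component then has exactly one clique with an empty separator. Numbering the nodes clique by clique, and directing arcs by that numbering, leaves the model unchanged.

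## 3. How Large Can Degradation Be?

Castelli and Cover (1996) and Dillon et al. (2010) quantify the value of unlabeled data under correct models. Sinha and Belkin (2007) treat data that lie near an identifiable mixture. For incorrect models, Nigam et al. (2000) point to natural clusters that disagree with the classes, and one of our constructions uses exactly that mechanism. Corduneanu and Jaakkola (2002) follow the estimate as the weight of unlabeled data changes, and Yang and Priebe (2011) study when and why the plug-in classifier degrades.

The closest quantitative work is by Fox-Roberts and Rosten (2014), who give upper and lower bounds on the bias that unlabeled data introduce in a general incorrect model. Loog (2016) modifies the estimator so that it cannot lose likelihood on the training sample. These results concern the fitted distribution. We know of no earlier distribution-free bound on $e(\theta_\lambda)$ with a matching lower bound, nor of one that identifies the role of the graph.

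We therefore study
$$W_D(\lambda,J)=\sup\{e(\theta_\lambda): P\text{ regular},\ J(P)\ge J\},$$
where the supremum also runs over the maximizers $\theta_\lambda$.

## 4. Worst-Case Asymptotics

Define
$$\Gamma_m=\lambda^{-1}+\dots+\lambda^{-m}=(\lambda^{-m}-1)/u.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $d\ge2$, $0<\lambda<1$ and $J>0$.*

*(a) If $D$ is decomposable with $k$ maximal cliques, and $\kappa=\min\{k,d-1\}$, then*
$$\frac18\min\Big\{\frac{\Gamma_\kappa}{J},\frac c\kappa\Big\}\ \le\ W_D(\lambda,J)\ \le\ 240\,\frac{\Gamma_\kappa}{J}.$$
*The upper bound applies to $e(\theta)$ for every $\theta$ with $L_\lambda(\theta)\ge L_\lambda(\theta_1)$. If $\Gamma_\kappa\ge2\kappa$, the lower bound is witnessed by a sequence of distributions whose supervised error tends to zero.*

*(b) If $D$ has a v-structure, then $W_D(\lambda,J)=1$. There is a sequence of regular distributions along which $J(P)\to\infty$, $e(\theta_1)\to0$ and $e(\theta_\lambda)\to1$.*

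The proof occupies the rest of this section.

**Completing the labels.** We use the variational form of EM (Neal & Hinton, 1998). Given $q:\mathbb R^d\to[0,1]$, draw a guess $Z\sim\mathrm{Bernoulli}(q(X))$, independently of $C$ given $X$. Let $Y$ equal $C$ on labeled samples and $Z$ on unlabeled ones.

For a set $A$ of nodes, let $H_A\subset L^2$ be the space of affine functions of $X_A$, and put
$$v_Y(A)=\min_{\varphi\in H_A}E[(Y-\varphi)^2].$$
Define $v_C(A)$ in the same way. With $g=P(Z\ne C)$, we have
$$v_Y(A)\ge\lambda v_C(A),\qquad v_Y(A)\ge\lambda ug. \tag{2}$$
The second inequality follows from $\lambda(C-\varphi)^2+u(Z-\varphi)^2\ge\lambda u(C-Z)^2$.

Write $\mathrm{res}(\cdot|\cdot)$ for the residual variance of a linear regression with intercept. Then
$$\frac{\mathrm{res}(X_i|X_{\mathrm{pa}(i)},Y)}{\mathrm{res}(X_i|X_{\mathrm{pa}(i)})}=\frac{v_Y(\mathrm{fa}(i))}{v_Y(\mathrm{pa}(i))}, \tag{3}$$
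since both sides equal one minus the same squared partial correlation. At $\theta_1$ we have $\mathrm{res}(X_i|X_{\mathrm{pa}(i)})=\sigma_i^2+b_i^2v_C(\mathrm{pa}(i))$. So (3), with $C$ in place of $Y$, gives
$$\frac{b_i^2}{\sigma_i^2}=\frac1{v_C(\mathrm{fa}(i))}-\frac1{v_C(\mathrm{pa}(i))}. \tag{4}$$
Let $R(Y)$ be the product of (3) over $i$, let $h$ be the binary entropy, and set
$$F(q)=-h(EY)+uE[h(q)]-\tfrac12\log R(Y). \tag{5}$$

**Lemma 1.** *Let $q_\theta(x)=p(C=1|x,\theta)$. A maximizer $\theta_\lambda$ exists, and its posterior $q_{\theta_\lambda}$ maximizes $F$. If $L_\lambda(\theta)\ge L_\lambda(\theta_1)$ and $q=q_\theta$, then $R(Y)/R(C)\le4^u$.*

*Proof.* Jensen's inequality gives $L_\lambda(\theta)\ge E[\log p(Y,X|\theta)]+uE[h(q)]$, with equality for $q=q_\theta$. For fixed $q$, least squares maximizes the right side. By (3), the maximum is $F(q)+\mathrm{const}$, where the constant depends only on $P$ and $D$.

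The functional $F$ is a continuous function of $E[q]$ and $E[qX]$ plus a continuous concave functional. It is therefore weakly upper semicontinuous on the weakly compact set $\{0\le q\le1\}\subset L^2$, and attains its maximum. The first claim follows.

Since $p(X|\theta)\ge p(C,X|\theta)$, we have $L_\lambda(\theta_1)\ge L_1(\theta_1)$. The hypothesis of the second claim thus gives $F(q_\theta)\ge-h(EC)-\frac12\log R(C)$. By concavity, $h(EY)\ge\lambda h(EC)+uE[h(q)]$. Together these give $\frac12\log(R(Y)/R(C))\le uh(EC)\le u\log2$. ∎

The next lemma shows that hiding labels can improve the fit of one clique by a factor of at most $1/\lambda$, whatever its size. A clique that is informative about $C$ also pays a penalty for wrong guesses.

**Lemma 2.** *Let $S\subsetneq K$, with $(C,X_K)$ having nonsingular covariance. Put*
$$f=\frac{v_Y(K)/v_Y(S)}{v_C(K)/v_C(S)},\qquad w=\frac1{v_C(K)}-\frac1{v_C(S)},$$
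*and let $a=(\sqrt{gw}-1)_+$ and $x=\sqrt{g/v_C(S)}$. Then*
$$f\ge\lambda\Big(1+\frac{ua^2}{\lambda+u(1+x)^2}\Big).$$

*Proof.* Choose a unit vector $\xi\in H_K$, orthogonal to $H_S$, such that the projections of $Y$ on $H_K$ and $H_S$ differ by a multiple of $\xi$. The squared distance from $\xi$ to $H_S+\mathbb RY$ is $v_Y(K)/v_Y(S)$. Let $\varphi+\beta Y$ be the nearest point, and put $r=\xi-\varphi-\beta C$. Then
$$\frac{v_Y(K)}{v_Y(S)}=\lambda\|r\|^2+u\|r-\beta(Z-C)\|^2\ge\lambda\|r\|^2+u\big(|\beta|\sqrt g-\|r\|\big)^2.$$
Put $\rho^2=v_C(K)/v_C(S)$ and $\gamma=|\beta|/\rho$. Project $r$ on the orthogonal complement of $H_S$, and use $\langle\xi,C\rangle^2\le v_C(S)-v_C(K)$. This gives
$$\|r\|^2\ge1-2|\beta|\sqrt{v_C(S)-v_C(K)}+\beta^2v_C(S)=\rho^2\big(1+v_C(S)(\gamma-\sqrt w)^2\big).$$
So $\|r\|^2=\rho^2(1+y^2)$ for some $y\ge\sqrt{v_C(S)}\,|\gamma-\sqrt w|$. With $z=|\gamma\sqrt g-\sqrt{1+y^2}|$, we obtain
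$$f\ge\lambda+\lambda y^2+uz^2.$$
On the other hand, $\sqrt{gw}\le\gamma\sqrt g+xy\le1+z+(1+x)y$. By Cauchy–Schwarz,
$$a^2\le(uz^2+\lambda y^2)\big(1/u+(1+x)^2/\lambda\big).$$
Combining the last two displays proves the lemma. ∎

**Structure is decomposable: the upper bound.** Take $\theta$ with $L_\lambda(\theta)\ge L_\lambda(\theta_1)$, let $q=q_\theta$, and write $J$ for $J(P)$. Whenever the plug-in rule errs, $Z$ errs with conditional probability at least $1/2$. Hence $e(\theta)\le2g$, and it suffices to prove
$$gJ\le120\,\Gamma_\kappa. \tag{6}$$

Order the cliques so that $K_1$ minimizes $v_C$. Let $f_j,w_j,a_j,x_j$ be the quantities of Lemma 2 for $(S_j,K_j)$. Expressions (3) and (4) telescope within cliques, so Lemma 1 gives
$$\prod_jf_j=\frac{R(Y)}{R(C)}\le4^u,\qquad J=v\sum_jw_j. \tag{7}$$
Recall that $v\le1/4$. If $S_j$ is empty, then $1+x_j\le\frac32v^{-1/2}$, and therefore
$$f_j\ge\lambda\big(1+\tfrac49uva_j^2\big). \tag{8}$$
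For every $j$ we have $x_j^2\le g/v_C(K_1)=g/v+gw_1$, so $1+x_j\le2v^{-1/2}+a_1$. The denominator in Lemma 2 is then at most $(8/v)(1+uva_1^2/4)$. Using (8) for $j=1$,
$$4^u\lambda^{-k}\ge\Big(1+\frac{uva_1^2}4\Big)\Big(1+\frac{uv\sum_{j\ge2}a_j^2}{8(1+uva_1^2/4)}\Big)\ge1+\frac{uv}8\sum_ja_j^2.$$
Since $4^u\le1+3u$, it follows that $v\sum_ja_j^2\le8(\Gamma_k+3\lambda^{-k})\le32\Gamma_k$. Now $\sqrt{gw_j}\le1+a_j$ and $k\le\Gamma_k$, so
$$gJ\le\big(\sqrt{vk}+\sqrt{32\Gamma_k}\big)^2\le38\,\Gamma_k.$$
If $D$ has an arc, then $k\le d-1$ and (6) follows. For Naive Bayes with $\lambda\ge1/2$, (6) follows from $\Gamma_d\le3\Gamma_{d-1}$.

There remains Naive Bayes with $\lambda<1/2$, where we must save one power of $\lambda$. Here $K_j=\{j\}$, and $w_1$ is the largest of the $w_j$. Put $T=gvw_1/12$. If $T\le1/\lambda$, then $gJ\le12d/\lambda\le24\lambda^{-(d-1)}$ and we are done. So suppose $T>1/\lambda$.

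Define
$$s_j^2=1-\mathrm{corr}^2(X_j,Y),\qquad\bar s_j^2=1-\mathrm{corr}^2(X_j,C),\qquad m=1-\mathrm{corr}^2(C,Y).$$
Then $f_j=s_j^2/\bar s_j^2$ and $\bar s_1^2=1/(1+vw_1)$. The sine of the angle between two lines is a metric, so
$$\sqrt m\le s_1+\bar s_1,\qquad\bar s_2\le s_2+\sqrt m.$$
The quantity $vm=E[\operatorname{Var}(C|Y)]$ is at least half the smallest error of any rule that predicts $C$ from $Y$. That error is at least $\min\{ug,1-ug,v\}$. Hence $m\ge\min\{2ug,2\lambda,\frac12\}\ge\lambda g$.

It follows that $\bar s_1^2<m/4$, so $s_1\ge\sqrt m/2$ and $f_1\ge mvw_1/4$. By (2), $s_2^2\ge4\lambda ug\ge2\lambda g$, so
$$1/f_2\le\big(1+\sqrt{m/(2\lambda g)}\big)^2\le3m/(\lambda g).$$
Thus $f_1f_2\ge\lambda T$. Using (7), (8), $u>1/2$ and $T\ge1$,
$$4\lambda^{-(d-1)}\ge T+\tfrac29v\sum_{j\ge3}a_j^2.$$
Finally,
$$gJ\le24T+2v\sum_{j\ge3}(a_j^2+1)\le96\lambda^{-(d-1)}+\tfrac{d-2}2\le97\,\Gamma_{d-1}.$$
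This proves (6) in all cases. ∎

**A device for constructing examples.** Let $N_0,\dots,N_d$ be independent. Each equals $\zeta^{-1/2}$ or $-\zeta^{-1/2}$ with probability $\zeta/2$ apiece, and equals zero otherwise. These variables have mean zero and variance one, yet all vanish with high probability when $\zeta$ is small.

Let $\omega$ be independent of $N=(N_0,\dots,N_d)$, take finitely many values, and determine $C$. A *design* is a regular distribution of the form $X=\chi(\omega)+GN$, where $\chi$ is injective and $G$ is a matrix. For a function $q(\omega)\in[0,1]$, let $\Phi(q)$ be Expression (5) computed with $Z\sim\mathrm{Bernoulli}(q(\omega))$ drawn independently of $N$. None of $\Phi$, $\theta_1$ and $J(P)$ depends on $\zeta$.

**Lemma 3.** *Suppose a sequence of designs on the same $\omega$ has $\Phi_n\to\Phi^*$ uniformly. Then $\zeta_n\to0$ can be chosen so that every limit point of the posteriors $q_{\theta_\lambda}\circ\chi_n$ maximizes $\Phi^*$.*

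*Proof.* Fix a design. For any $\tilde q:\mathbb R^d\to[0,1]$, the variables $\tilde q(X)$ and $\tilde q(\chi(\omega))$ differ with probability at most $(d+1)\zeta$. By Cauchy–Schwarz, the resulting values of $EY$, $E[XY]$ and $E[h(q)]$ differ by $O(\sqrt\zeta)$, uniformly in $\tilde q$. By (2), the residual variances in (5) stay away from zero. Hence $F(\tilde q)-\Phi(\tilde q\circ\chi)\to0$ uniformly as $\zeta\to0$.

Choose $\zeta_n$ so that this difference is at most $1/n$ for the $n$th design. Every function $q(\omega)$ has the form $\tilde q\circ\chi_n$, so the claim follows from Lemma 1. ∎

**An example: one false cluster counted many times.** We now prove the lower bound in (a). Set
$$\delta=\min\Big\{\frac1{4J},\frac c{4\kappa\Gamma_\kappa}\Big\},\qquad p=\frac{\delta\Gamma_\kappa}2.$$
Then $p$ is the claimed lower bound, and $\kappa p\le c/8$. Let $C$ be uniform, and obtain $U$ by flipping $C$ independently with probability $p$. Put $\omega=(C,U)$ and $V=C+\sqrt\delta N_0$. Thus $V$ is a noisy copy of the class, while $U$ is a noiseless but slightly wrong clustering.

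For Naive Bayes, take $X_1=V$ and $X_2=\dots=X_d=U$.

For other structures we arrange, in the manner of linear secret sharing (Blakley, 1979), that each clique reveals $U$ while each separator hides it. Mark one connected component that contains an arc. Go through the cliques in order, calling the last new node of each clique its *closing* node. Define:

- $X_i=V+\varepsilon N_i$, for a nonclosing node in the marked component;
- $X_i=N_i$, for any other nonclosing node;
- $X_i=\varepsilon'U+\text{the average of the other observables in }K_j$, for the closing node of $K_j$. An empty average is zero.

By induction along the ordering, the noise parts of the observables in any proper subset of a clique are linearly independent. Indeed, a separator inherits this property from an earlier clique, nonclosing nodes add fresh noise, and the closing node creates one linear relation with all coefficients nonzero. The corresponding combination of observables is $\varepsilon'U$, so the distribution is regular. When $N=0$, both $C$ and $U$ can be read from $X$. We therefore have a design.

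Let $\varepsilon'\to0$ and then $\varepsilon\to0$, and write $X^0$ for $X$ at $\varepsilon'=0$. For a clique $K$, the space $H_K$ is spanned by $1$, $U$ and $X_K^0$. For a separator $S$, linear independence shows that $H_S$ converges to the span of $1$ and $X_S^0$.

In the marked component, each $X_i^0$ is $V$ plus $\varepsilon$ times a combination of $N_1,\dots,N_d$. Elsewhere it is just such a combination. These combinations are orthogonal to $1,U,V$ and to every $Y$ used in $\Phi$. Consequently, uniformly in $q$, regression of $Y$ on a clique converges to regression on $(V,U)$ in the marked component, and on $U$ elsewhere. Regression on a nonempty separator converges to regression on $V$ in the marked component, and on a constant elsewhere.

Let $k_1$ count the cliques of the marked component, with $k_1=0$ for Naive Bayes. By (3), the limit of $\Phi$ is, up to an additive constant,
$$\Phi^*(q)=-h(EY)+uE[h(q)]-\tfrac12\log\big(f_0\,f_a^{k_1}f_b^{\kappa-k_1}\big),$$
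where
$$f_0=1+\frac{E[\operatorname{Var}(C|Y)]}\delta,\qquad f_a=\frac{\mathrm{res}(U|V,Y)}{p(1-p)}\le f_b=\frac{\mathrm{res}(U|Y)}{p(1-p)}.$$
By (4), $\Delta^2$ tends to $1/\delta+\kappa(1-2p)^2/(p(1-p))$. So eventually $J(P)\ge1/(4\delta)\ge J$.

Apply Lemma 3, and let $q$ be any limit point of the posteriors. It maximizes $\Phi^*$, and (6) gives $g\le960p$. We compare $q$ with the guess $Z=U$. Put
$$\nu=\frac{up}\delta=\frac{\lambda^{-\kappa}-1}2,\qquad Q=(1+\nu)\lambda^\kappa=\frac{1+\lambda^\kappa}2\le1-\frac u2.$$
Below, $c$ is small and all $O(\cdot)$ constants are absolute.

For $Z=U$ we have $f_0\le1+\nu$ and $f_b=\lambda(1+up/(1-p))$. Hence
$$2\Phi^*(U)+2\log2\ge\log(1/Q)-O(u\kappa p). \tag{9}$$

For $q$ and $j\in\{0,1\}$, define
$$s_j=P(Z\ne C\mid C=j,\,U\ne C),\qquad r_j=P(Z\ne C\mid C=j,\,U=C).$$
Let $s$ and $r$ be their averages over $j$, so that $g=ps+(1-p)r$ and $r=O(p)$. Suppose, for a contradiction, that $s\le3/4$.

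Write $t=ug\ge ups$. Both values of $Y$ have probability at least $1/4$, so
$$E[\operatorname{Var}(C|Y)]=t-E\big[E(C-Y|Y)^2\big]\ge t-4t^2.$$
By concavity of the logarithm,
$$f_0\ge(1+s\nu)(1-4t)\ge(1+\nu)^s(1-4t).$$

Next, $N_0$ is independent of $(C,U,Y)$, so $\mathrm{res}(U|V,Y)\ge E[\operatorname{Var}(U|C,Y)]$. Given $C=j$, the event $Y=C$ splits according to $U$ into masses $m_j=p(1-us_j)$ and $n_j=(1-p)(1-ur_j)$. This event contributes $\frac12m_jn_j/(m_j+n_j)\ge\frac12m_jn_j$ to the expected variance. Therefore
$$f_b\ge f_a\ge1-us-ur\ge(1-us)(1-4ur)\ge\lambda^s(1-4ur).$$
Also $E[h(q)]\le h(g)$ and $\log2-h(EY)=O(t^2)$. Altogether,
$$2\Phi^*(q)+2\log2\le s\log(1/Q)+O\big(u\kappa p+uh(960p)\big). \tag{10}$$
Since $q$ is a maximizer, (9) and (10) give
$$u/8\le(1-s)\log(1/Q)\le u\cdot O\big(\kappa p+h(960p)\big).$$
This is false when $c$ is a sufficiently small absolute constant.

Hence $s>3/4$, and both $s_0$ and $s_1$ exceed $1/2$. The plug-in rule thus eventually errs on all of $\{U\ne C,\ N=0\}$, and $\liminf e(\theta_\lambda)\ge p$.

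It remains to check the supervised error. With equiprobable classes, the unrestricted common-covariance fit on $X_A$ has log-odds $\ell_A=(\Pi_AC-\frac12)/v_C(A)$, where $\Pi_A$ is the projection on $H_A$. The log-odds of $\theta_1$ are $\sum_j(\ell_{K_j}-\ell_{S_j})$. On $\{N=0\}$ they converge to
$$\frac{C-\frac12}\delta+\kappa\,\frac{(1-2p)(U-\frac12)}{p(1-p)}.$$
If $\Gamma_\kappa\ge2\kappa$, then $p\ge\kappa\delta$ and the first term fixes the sign. So $e(\theta_1)\to0$, which completes the proof of (a). ∎

**Structure has a v-structure.** Number the nodes so that $1\to3\leftarrow2$, with 1 and 2 nonadjacent. Fix $\tau\in(0,1)$. Let $C$ be uniform, and independently let $B$ equal $-1$ with probability $1-\tau$ and $2/\tau$ otherwise. Put $\omega=(C,B)$ and $M=(2C-1)B$. Then $EM=0$ and $\operatorname{Cov}(M,C)>0$, but the sign of $M$ indicates the wrong class with probability $1-\tau$.

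For $\alpha,\gamma>0$, put $V=C+\alpha N_0$ and consider the design
$$X_1=\gamma M+N_1,\qquad X_2=X_1+\alpha V,\qquad X_3=N_3+\sqrt\alpha N_0,\qquad X_i=N_i\quad(i\ge4).$$
Nodes $i\ge4$ contribute factors of one to $R(Y)$ in $\Phi$, and can be dropped from all parent sets. For node 3,
$$v_Y(\{1,2\})=\min_\beta\big[\mathrm{res}(Y-\beta C|X_1)+\beta^2\alpha^2\big].$$
The value $v_Y(\{1,2,3\})$ is the same expression with $\alpha^2/(1+\alpha)$ in place of $\alpha^2$. So the factor of node 3 in $R(Y)$ lies in $[1/(1+\alpha),1]$ for every $q$.

Taking $Y=C$ in these two expressions, however, (4) gives
$$b_3^2/\sigma_3^2=(1+\alpha)/\alpha^2-1/\alpha^2=1/\alpha.$$
Node 3 thus separates the classes very well while adding almost nothing to the likelihood. As $\alpha\to0$ we get $J(P)\to\infty$, and $e(\theta_1)\to0$ by (1). Meanwhile $\Phi$ converges uniformly to
$$\Phi^*_\gamma(q)=-h(EY)+uE[h(q)]-\log\Big(1-\frac{\gamma^2\operatorname{Cov}^2(M,Y)}{(1+\gamma^2E[M^2])\operatorname{Var}Y}\Big).$$

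At $\gamma=0$, strict concavity of $h$ shows that $\Phi_0^*\le-\lambda\log2$, with equality only for $q\equiv1/2$. The second derivative there, in a direction $\psi$, is
$$4u^2(E\psi)^2-4uE[\psi^2]\le-4u\lambda E[\psi^2].$$
The logarithmic term and its first two derivatives tend uniformly to zero with $\gamma$. For small $\gamma$, the maximizer $q$ of $\Phi_\gamma^*$ is therefore unique and close to $1/2$. Fix $\gamma>0$ so small that, in addition,
$$\operatorname{Cov}(M,Y)=\lambda\operatorname{Cov}(M,C)+u\operatorname{Cov}(M,q)>0.$$
The substitution $q(C,B)\mapsto1-q(1-C,B)$ preserves $\Phi_\gamma^*$, so uniqueness gives $EY=1/2$. The stationarity condition then reads
$$\log\frac{q(\omega)}{1-q(\omega)}=c'\operatorname{Cov}(M,Y)\,M(\omega)\quad\text{for some }c'>0.$$
So $q$ strictly favors the wrong class whenever $B=-1$. Lemma 3 gives $\liminf e(\theta_\lambda)\ge1-\tau$. Letting $\tau\to0$ along a diagonal sequence proves (b). ∎

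**Discussion.** In a decomposable network, a large Fisher ratio comes with a large gain in likelihood, and a wrong clustering must outbid that gain. The wrong clustering can collect a factor of $1/\lambda$ from each clique, because the model treats repeated views of it as separate evidence. A v-structure breaks the link between separation and likelihood. An excellent classifier may then be worth almost no likelihood, and any positive fraction of unlabeled data can displace it.

## 5. Choosing Structures in Practice

Theorem 1 gives the following picture for $d=20$, with half of the samples labeled.

| Structure | $\kappa$ | $\Gamma_\kappa$ |
|---|---|---|
| Complete graph | 1 | 2 |
| Four disjoint cliques of size five | 4 | 30 |
| Ten disjoint arcs | 10 | 2,046 |
| Any TAN | 19 | 1,048,574 |
| Naive Bayes | 19 | 1,048,574 |
| Any graph with a v-structure | none | no guarantee |

A larger model is not always safer. Joining the ten disjoint arcs into a tree gives up all of their advantage over Naive Bayes. Deleting a single arc from the complete graph removes the guarantee altogether, unless that arc enters the last node.

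Cozman et al. (2003) argue that unlabeled data should become more useful as observables are added, since there is more variance to remove. Theorem 1 describes the opposing force. For Naive Bayes and TAN at fixed $\lambda$, the Fisher ratio needed to keep the error below a small multiple of $1/d$ grows exponentially in $d$.

Nigam et al. (2000) reduce the weight of the unlabeled likelihood, which in the limit amounts to raising $\lambda$. For a decomposable structure, giving the unlabeled term a total weight of at most $1/(\kappa+1)$ keeps $\Gamma_\kappa\le3\kappa$. The guarantee is then of order $\kappa/J$, comparable to the supervised bound (1).

The upper bound does not require global optimization. It holds at every iterate of EM on $L_\lambda$ started from $\theta_1$, because EM never decreases $L_\lambda$.

## 6. Conclusion

For two-class Gaussian networks with a common covariance matrix, we have determined how worst-case asymptotic error depends on the labeled fraction when the supervised fit separates the classes well. Decomposable structures lose a factor of $\lambda^{-1}+\dots+\lambda^{-\kappa}$, and all other structures can fail completely.

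These are worst-case statements. The extremal distributions use rare noise and highly collinear observables, and the lower bounds concern global maximizers. They do not show that such behavior is typical. We have also not treated finite samples, class-dependent covariances or discrete observables. It would be interesting to know whether the number of cliques plays the same role for discrete networks.
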